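# Almost Sure Behaviors of Optimal Solutions in Semidefinite Programming with a Covariance Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the almost sure rate of the optimal solution of a semidefinite program whose covariance matrix is estimated from $N$ observations, without assuming strict complementarity or primal nondegeneracy. We assume sub-Gaussian observations with nondegenerate fourth moments, a finite optimal value, Slater condition, and nondegeneracy of every dual optimal solution. The conditions on the program hold for every Minimum Trace Factor Analysis problem. The upper envelope of the error is $N^{-\rho}$, with $\rho\in(1/4,1/2]$ rational, times one of four factors: $(\log\log N)^{\rho}$ or $(\log\log\log N)^{\rho}$, with exact constants, or $(\log N)^{\kappa+o(1)}$ or $(\log\log N)^{\kappa+o(1)}$. All four occur in factor analysis for estimators that converge in law at the rate $N^{-1/2}$. For such estimators $\rho$ can be arbitrarily close to $1/4$.

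**Keywords:** Almost sure rate, law of the iterated logarithm, minimum trace factor analysis, perturbation, semialgebraic set, semidefinite programming.

## 1 Introduction

Let $\Sigma_0$ be the covariance matrix of a random vector $Y\in\mathbb R^p$, $p\ge2$, and let $\mathcal A(x)=\sum_{i=1}^n x_iA_i$, where the $A_i$ are symmetric $p\times p$ matrices. We consider the semidefinite program

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }\Sigma_0+\mathcal A(x)\succcurlyeq0. \tag{1.1}$$

Its optimal value $\vartheta^*$ and optimal solution $x^*$ are estimated by $\hat\vartheta_N$ and $\hat x_N$, obtained by replacing $\Sigma_0$ with the sample covariance

$$S_N=\frac1{N-1}\sum_{i=1}^N(Y_i-\bar Y)(Y_i-\bar Y)^T .$$

The main example is Minimum Trace Factor Analysis (MTFA), where $\mathcal A(x)=\operatorname{diag}(x)$ and $c=\mathbf 1$. The MTFA solution is always unique [5], and $-x^*$ is the vector of unique variances.

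Shapiro [14] proved a central limit theorem for $\hat x_N$ when $x^*$ is unique and nondegenerate and strict complementarity holds. Under these conditions, Gao and Yiu [9] obtained moderate deviations for $\hat x_N$ and a law of the iterated logarithm for $\hat\vartheta_N$. For general sample average approximations, Banholzer, Fliege and Werner [3] and Nguyen, Westerhout and Guo [12] derived almost sure upper bounds from a law of the iterated logarithm for the objective function. Solutions can also move by a fractional power of a deterministic perturbation; see Example 4.54 in [4].

We ask the following question. *If $\sqrt N(\hat x_N-x^*)$ converges in law, must $\hat x_N$ obey a law of the iterated logarithm? If not, which laws take its place?*

The first answer is no, even for one factor and four normal variables. If the loadings are $(2,1,1,0)$ and the unique variances equal one, then $\sqrt N(\hat x_N-x^*)$ converges in law for MTFA, but

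$$\limsup_{N\to\infty}\Big(\frac N{\log\log N}\Big)^{1/3}|\hat x_N-x^*|=\sqrt6\quad a.s. \tag{1.2}$$

There is also a normal model with twelve variables in which $\sqrt N(\hat x_N-x^*)$ converges in law and

$$0<\limsup_{N\to\infty}\Big(\frac N{\log\log\log N}\Big)^{1/3}|\hat x_N-x^*|<\infty\quad a.s. \tag{1.3}$$

Our main result, Theorem 2.1, answers the second question. It needs a moment condition (A0) and a dual nondegeneracy condition (A1), and the latter is automatic for MTFA. Under them there are four possible laws, and the geometry of the solution map decides which one holds. In particular, the classical rate $\sqrt{\log\log N/N}$ holds exactly when the solution map is calm at $\Sigma_0$. Otherwise the rate fails by at least a power of $\log N$.

The reason is that a limit law depends only on almost every direction of $S_N-\Sigma_0$. The path of $S_N-\Sigma_0$, however, comes polynomially close to any semialgebraic set of directions of codimension one or two infinitely often. For Brownian motion, the role of codimension two goes back to Dvoretzky and Erdős [7], Spitzer [15] and the thorn test of Itô and McKean [10]; see also [1]. We combine the potential-theoretic and second moment methods of that literature with semialgebraic geometry. To our knowledge, neither the classification nor the gap between the weak and strong rates of (1.1) has appeared before.

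Section 2 contains the four laws. Section 3 shows that each of them occurs in MTFA. The deterministic results are proved in Appendix A.

We end with notation. $\mathbb S^p$ is the space of symmetric $p\times p$ matrices, $A\bullet B=\operatorname{tr}(AB)$, and $\|\cdot\|$ is the Frobenius norm. We write $\log_2=\log\log$ and $\log_3=\log\log\log$. The letter $C$ and the signs $\lesssim,\gtrsim,\asymp$ involve positive constants that may change from line to line. $E^\delta$ is the closed $\delta$-neighborhood of a set $E$, and $\mathcal H^d$ is Hausdorff measure. The empty set has infinite codimension and empty neighborhoods.

## 2 Almost sure behaviors

Let $\vartheta(\Sigma)$ and $\bar x(\Sigma)$ be the optimal value and solution of (1.1) with $\Sigma$ in place of $\Sigma_0$. The dual problem is

$$\max_{\Lambda\succcurlyeq0}\ -\Lambda\bullet\Sigma\quad\text{subject to }\Lambda\bullet A_i=c_i,\quad i=1,\dots,n,$$

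and $\mathrm{Sol}(D)$ is its solution set for $\Sigma=\Sigma_0$. We may take $\mathbb EY=0$. Put $\xi=YY^T-\Sigma_0$.

**(A0).** $\mathbb E\exp\{\epsilon_0|Y|^2\}<\infty$ for some $\epsilon_0>0$, and the covariance operator of $\xi$ on $\mathbb S^p$ is nonsingular.

**(A1).** Slater condition holds for (1.1), $\vartheta^*$ is finite, and $\mathcal A(h)\Lambda\ne0$ for all $h\neq0$ and $\Lambda\in\mathrm{Sol}(D)$.

Every nonsingular normal law satisfies (A0). The last part of (A1) is dual nondegeneracy in the sense of [2]. Condition (A1) allows strict complementarity to fail and $\mathrm{Sol}(D)$ to contain many points. By Proposition A.1, it makes $\bar x$ single valued, semialgebraic and $1/2$-Hölder continuous near $\Sigma_0$.

Identify $\mathbb S^p$ with $\mathbb R^m$, $m=p(p+1)/2\ge3$, so that $\xi$ has identity covariance. Let $|\cdot|$ be the resulting Euclidean norm and $\Theta$ its unit sphere. Codimensions are taken in $\Theta$. Set

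$$f(\Delta)=|\bar x(\Sigma_0+\Delta)-x^*|,\qquad \Delta_N=S_N-\Sigma_0 .$$

For $H\in\Theta$, let $e(H)$ be the supremum of those $a$ for which $f(tH')=O(t^a)$ as $t\downarrow0$, uniformly for $H'\in\Theta$ in some neighborhood of $H$. Define

$$\alpha=\min\{a:\ \operatorname{codim}\{e\le a\}\le2\},\qquad \rho=\alpha/2,\qquad \phi(H)=\limsup_{t\downarrow0,\ H'\to H}t^{-\alpha}f(tH'),$$

$$K_\lambda=\{H\in\Theta:\phi(H)\ge\lambda\},\qquad \phi_k=\sup\{\lambda\ge0:\ \operatorname{codim}K_\lambda\le k\},\quad k=1,2. \tag{2.1}$$

By Proposition A.2, $\rho$ is a rational number in $(1/4,1/2]$, $\phi_2>0$, and $\operatorname{codim}K_\infty\ge3$. Clearly $\phi_1\le\phi_2$.

With $W_N=\sum_{i\le N}(Y_iY_i^T-\Sigma_0)$ and $U_N=\sum_{i\le N}Y_i$, we have

$$(N-1)\Delta_N=W_N+\Sigma_0-U_NU_N^T/N,\qquad\text{so}\qquad \Delta_N=W_N/N+O(N^{-1}\log_2N)\quad a.s. \tag{2.2}$$

For a parameter $\tau\in(1/2,1)$ and $E\subset\Theta$, we write $\widehat E=\{uH:\tau\le u\le1,\ H\in E\}$. The facts (F1)–(F4) on semialgebraic sets are listed in Appendix A.2.

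### 2.1 Directions that the sample covariance avoids

Put $t_N=|\Delta_N|$ and $H_N=\Delta_N/t_N$.

**Lemma 2.1.** *Assume (A0). Let $M,E\subset\Theta$ be semialgebraic, with $\operatorname{codim}M\ge2$ and $\operatorname{codim}E\ge k\ge3$. Let $\zeta>1/(k-2)$ and $\delta_0>0$, and put $\mathcal N=\{N:H_N\in M^{N^{-\delta_0}}\}$. Almost surely:*

*(1). $t_N\ge N^{-2/3}$ for large $N$, and $\limsup Nt_N^2/(2\log_2N)\le1$.*

*(2). $\operatorname{dist}(H_N,E)>(\log N)^{-\zeta}$ for large $N$.*

*(3). $\operatorname{dist}(H_N,E)>(\log_2N)^{-\zeta}$ for large $N\in\mathcal N$.*

*(4). $Nt_N^2\le(2+o(1))\log_3N$ along $\mathcal N$.*

*Proof.* We may assume that $M$ and $E$ are closed. Since $\xi$ has a finite fourth moment, Einmahl's theorem [8] realizes $W_N$ together with a standard Brownian motion $\tilde B$ so that $W_N-\tilde B(N)=O(N^{1/4})$ a.s. The process $B(s)=s\tilde B(1/s)$ is again a Brownian motion, and by (2.2),

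$$\Delta_N=B(1/N)+O(N^{-3/4}).$$

As $m\ge3$, the Dvoretzky–Erdős test [7] gives $|B(s)|\ge s^{3/5}$ for small $s$. This and the law of the iterated logarithm prove (1). They also show that $t_N\sim|B(1/N)|$ and that $H_N$ is within $O(N^{-3/20})$ of the direction of $B(1/N)$.

Fix $\tau$. We claim that for Brownian motion started in $\{|x|\le\tau^2\}$, and for small $\epsilon,\delta$ with $2\sqrt\delta\le\epsilon$,

$$\mathbb P(\text{hit }\widehat E^{\,\epsilon})\lesssim\epsilon^{k-2},\qquad \mathbb P(\text{hit }\widehat M^{\,\delta})\lesssim\frac1{\log(1/\delta)},\qquad \mathbb P(\text{hit }\widehat M^{\,\delta}\cap\widehat E^{\,\epsilon})\lesssim\frac{\epsilon^{k-2}}{\log(1/\delta)}+\sqrt\delta . \tag{2.3}$$

By (F3), $\widehat E^{\,\epsilon}$ is covered by $O(\epsilon^{k-m})$ balls of radius $2\epsilon$. Each is hit with probability $O(\epsilon^{m-2})$, which gives the first bound.

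For the third bound, apply (F4) to $\widehat M$ with $d=m-2$, and let $M'$ be the exceptional set. By the covering argument just used, $M'^{\,2\sqrt\delta}$ is hit with probability $O(\sqrt\delta)$.

If $x\in\widehat M$ and $\varrho<\operatorname{dist}(x,M')$, then the part of $\widehat M$ within $\varrho$ of $x$ has $\mathcal H^{m-2}$-measure $\gtrsim\varrho^{m-2}$. Indeed, $x$ lies on one of the graphs in (F4). Segments of length $\varrho/C$ from its base point lift to curves of length less than $\varrho$, which cannot reach the frontier of the graph.

Let $\nu$ be the restriction of $\mathcal H^{m-2}$ to $\widehat M\cap\widehat E^{\,2\epsilon}$. By (F3), its mass is $O(\epsilon^{k-m}\epsilon^{m-2})=O(\epsilon^{k-2})$. Hence the superharmonic function

$$u(y)=\int|y-z|^{2-m}\,\nu(dz)$$

is $O(\epsilon^{k-2})$ at the starting point. If $y\in\widehat M^{\,\delta}\cap\widehat E^{\,\epsilon}$ and $y\notin M'^{\,2\sqrt\delta}$, then the ball of radius $2\varrho$ about $y$ has $\nu$-mass $\gtrsim\varrho^{m-2}$ for $\delta\le\varrho\le\sqrt\delta$. So $u(y)\gtrsim\log(1/\delta)$. The maximal inequality for nonnegative supermartingales gives the third bound. Taking for $\nu$ the whole of $\mathcal H^{m-2}$ on $\widehat M$ gives the second.

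Now consider the shells $\{\tau^{j+1}\le|x|\le\tau^j\}$. If $B(1/N)$ lies in the $j$th shell, then $j\asymp\log N$. If moreover $N\in\mathcal N$ is large, then $\tau^{-j}B(1/N)\in\widehat M^{\,\delta_j}$, where $\delta_j=e^{-j/C}$. By Brownian scaling and the Borel–Cantelli lemma, (2) follows from the first bound in (2.3) with $\epsilon=Cj^{-\zeta}$. Likewise (3) follows from the third bound with $\epsilon=C(\log j)^{-\zeta}$ and $\delta=\delta_j$.

For (4), define $s_j$ by $\tau^{2j}=2\tau^{-6}s_j\log_2j$. The probability that $B$ reaches the radius $\tau^{j+2}$ by time $s_j$ is

$$O\big(\exp\{-\tau\cdot\tau^{2j+4}/(2s_j)\}\big)=O\big((\log j)^{-1/\tau}\big).$$

By the strong Markov property and (2.3), $B$ hits $\tau^j\widehat M^{\,\delta_j}$ by time $s_j$ with probability $O(j^{-1}(\log j)^{-1/\tau})$, which is summable. Thus for large $N\in\mathcal N$ we have $1/N>s_j$, and so $|B(1/N)|^2\le2\tau^{-6}N^{-1}\log_2j$. Since $\log_2j\sim\log_3N$, letting $\tau\uparrow1$ proves (4). □

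### 2.2 Directions that the sample covariance visits

When $\alpha=1$, the Hölder bound for $f$ is too weak to absorb the error of a strong approximation. We therefore prove the lower bounds for the random walk itself. The first lemma is a standard type of local estimate (cf. [16]).

**Lemma 2.2.** *Assume (A0). There is $L>0$ such that*

$$\mathbb P(|W_i-y|\le2L)\lesssim(1+\sqrt i+|y|)^{-m},\qquad i\ge0,\ y\in\mathbb R^m. \tag{2.4}$$

*Moreover, for each $\epsilon>0$, all large $i$ and all $|y|\le\sqrt i\log i$,*

$$\mathbb P(|W_i-y|\le L)\gtrsim i^{-m/2}\exp\{-(1+\epsilon)|y|^2/(2i)\}. \tag{2.5}$$

*Proof.* On a small ball about $0$, the characteristic function of $\xi$ at $u$ has modulus at most $e^{-|u|^2/4}$. Let $g$ be a Schwartz function whose Fourier transform is supported in this ball. Fourier inversion and dominated convergence give, uniformly in $y$,

$$i^{m/2}\,\mathbb Eg(W_i-y)-(2\pi)^{-m/2}e^{-|y|^2/(2i)}\textstyle\int g\ \longrightarrow\ 0 .$$

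Choose a real Schwartz function $\omega$, with $\omega(0)\ne0$ and $|\omega|\le1$, whose Fourier transform is supported in the ball of half that radius.

The choice $g=\omega^2$ shows that $W_i$ falls in any ball of fixed radius with probability $O(i^{-m/2})$. This proves (2.4) for $|y|\le4L+\sqrt i$, and the cases $i\le1$ follow from the moment assumption. Otherwise split $W_i$ into two independent halves. On the event in (2.4), one half has norm at least $|y|/4$, which has probability $O((\sqrt i/|y|)^m)$. Given that half, the other contributes a factor $O(i^{-m/2})$. This proves (2.4).

Next take $g(x)=(1-|x|^2/L^2)\omega(x)^2\le1_{\{|x|\le L\}}$, with $L$ so large that $\int g>0$. This proves (2.5) for $|y|=O(\sqrt i)$.

For general $y$, let $i'=\lfloor(1-\epsilon')i\rfloor$ with $\epsilon'$ small. Tilt the first $i'$ steps exponentially so that their mean is $y/i'$. The tilting parameter is $y/i'+o(|y|/i')$. Under the tilted law, $|W_{i'}-y|\le2\sqrt{mi}$ with probability at least $1/2$, by Chebyshev's inequality. On this event the likelihood ratio is at least

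$$\exp\{-(1+o(1))|y|^2/(2i')-C|y|/\sqrt i\}.$$

Applying the case already proved to the last $i-i'$ steps gives (2.5). □

For $k\in\{1,2\}$, let $v_k(\lambda)$ be the supremum of the $(m-k)$-volume of $\pi\widehat K_\lambda$ over orthogonal projections $\pi$ of rank $m-k$. It is positive when $\operatorname{codim}K_\lambda\le k$.

**Lemma 2.3.** *Assume (A0) and (A1), and fix $k\in\{1,2\}$ and $\tau\in(1/2,1)$. Suppose that $1\le r_j\le2\sqrt{\log j}$, $1\lesssim\lambda_j\le j^C$ and $v_j:=v_k(\lambda_j)\gtrsim1/j$ for large $j$, and that*

$$\sum_jv_j\,j^{1-k}e^{-r_j^2/(2\tau)}=\infty. \tag{2.6}$$

*Then, with positive probability, for infinitely many $j$ there is $N$ with $\log N\asymp j$ and*

$$f(\Delta_N)\ge\tau^2\lambda_jr_j^\alpha N^{-\rho}-O\big(\sqrt{N^{-1}\log_2N}\big). \tag{2.7}$$

*If (2.6) remains true when its terms are multiplied by $(\log j)^{-2m}$, then the error term in (2.7) can be replaced by $O(N^{-1/2})$.*

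*Proof.* Let $N_j=\ell^j$, with $\ell$ a large integer, and let $t=r_jN_j^{-1/2}$.

*Step 1: targets.* Put

$$A=\{x:\ \tau\le|x|\le1,\ f(tx)\ge\tau\lambda_j|tx|^\alpha\}.$$

By (A.4), $\widehat K_{\lambda_j}\subset A^{t^\sigma}$ for large $j$. So each point of $\pi\widehat K_{\lambda_j}$ lies in $\pi A$ or within $t^\sigma$ of its boundary. By (F2) and (F3), the points of the second kind have volume $O(t^\sigma)=o(v_j)$. Hence $\pi A$ has volume at least $v_j/2$ for some $\pi$.

Lift a maximal $N_j^{-1}$-separated subset of $t\pi A$ to $tA$. This gives a finite set $P_j$ whose projections are $N_j^{-1}$-separated, with

$$\#P_j\gtrsim v_jN_j^{(m-k)/2},\qquad |z|\le t\ \text{ and }\ f(z)\ge\tau^2\lambda_jr_j^\alpha N_j^{-\rho}\quad\text{for }z\in P_j. \tag{2.8}$$

*Step 2: hitting a target.* Let $X_j$ be the number of pairs $(N,z)$ with

$$N_j\le N\le(1+\epsilon)N_j,\qquad z\in P_j,\qquad |W_N-Nz|\le L.$$

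Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on the first $3N_{j-1}$ observations. The event $G_j=\{|W_{3N_{j-1}}|\le\sqrt{N_j}\}$ has probability at least $1/2$ when $\ell\ge6m$. Fix $\tau'\in(\tau,1)$. If $\epsilon$ is small and $\ell$ is large, then (2.5) and (2.8) give, on $G_j$,

$$\mathbb E_jX_j\gtrsim v_jN_j^{1-k/2}e^{-r_j^2/(2\tau')}.$$

By the Markov property, $\mathbb E_jX_j^2\le2\,\Xi\,\mathbb E_jX_j$, where

$$\Xi=\max_{N,z}\sum_{i=0}^{N_j}\sum_{z'\in P_j}\mathbb P\big(|W_i-N(z'-z)-iz'|\le2L\big).$$

Since $|iz'|\le r_j\sqrt i$, (2.4) bounds each term by $Cr_j^m(1+\sqrt i+N_j|z-z'|)^{-m}$. Summing over $i$ gives

$$\Xi\lesssim r_j^m\max_z\sum_{z'}\big(1+N_j|\pi z-\pi z'|\big)^{2-m}.$$

The points $N_j\pi z'$ are $1$-separated in an $(m-k)$-dimensional ball of radius $r_j\sqrt{N_j}$. So the last sum is $O(r_j\sqrt{N_j})$ if $k=1$, and $O(j)$ if $k=2$. By the Cauchy–Schwarz inequality, on $G_j$,

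$$\mathbb P_j(X_j>0)\gtrsim p_j:=v_jj^{1-k}e^{-r_j^2/(2\tau)}.$$

The ratio $\sum_{j\le J}p_j1_{G_j}/\sum_{j\le J}p_j$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Thus $\sum p_j1_{G_j}=\infty$ with positive probability. By Lévy's conditional Borel–Cantelli lemma, $X_j>0$ infinitely often with positive probability.

For a pair $(N,z)$ counted by $X_j$, (2.2) gives $|\Delta_N-z|=O(N^{-1}\log_2N)$. Now (2.7) follows from (2.8) and the Hölder bound (A.1).

*Step 3: the effect of the sample mean.* On $\{X_j>0\}$, let $(N',z)$ be a counted pair with $N'$ minimal, and let $l=\lceil(\log j)^2\rceil$. Put $y=U_{N'}U_{N'}^T/N'$ if this matrix has norm at most $l$, and $y=0$ otherwise. With $N=N'+l^2$, require in addition that

$$|W_N-W_{N'}-y|\le L.$$

By (2.5), this has conditional probability $\gtrsim l^{-m}$. Under the stronger divergence assumption, the argument of Step 2 shows that the combined event occurs infinitely often with positive probability.

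Almost surely, $|U_i|^2=O(i\log_2i)$ and $|Y_i|^2=O(\log i)$. So $y$ is eventually not truncated, and $U_NU_N^T/N-y\to0$. By (2.2), $|\Delta_N-z|=O(1/N)$, and (A.1) completes the proof. □

### 2.3 The four laws

**Theorem 2.1.** *Assume (A0) and (A1). Let $\rho\in\mathbb Q\cap(1/4,1/2]$, $\phi_1$ and $\phi_2$ be defined by (2.1), and set $T_N=N^\rho|\hat x_N-x^*|$. Exactly one of the following cases occurs.*

*(i). $0<\phi_1\le\phi_2<\infty$. Then*
$$\limsup_{N\to\infty}\frac{T_N}{(2\log\log N)^\rho}=\phi_1\quad a.s.$$

*(ii). $0=\phi_1<\phi_2<\infty$. Then*
$$\limsup_{N\to\infty}\frac{T_N}{(2\log\log\log N)^\rho}=\phi_2\quad a.s.$$

*(iii). $\phi_1=\infty$. Then, for a constant $\kappa\in(0,\infty)$,*
$$\limsup_{N\to\infty}\frac{\log T_N}{\log\log N}=\kappa\quad a.s.$$

*(iv). $\phi_1<\phi_2=\infty$. Then, for a constant $\kappa\in(0,\infty)$,*
$$\limsup_{N\to\infty}\frac{\log T_N}{\log\log\log N}=\kappa\quad a.s.$$

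*Cases (ii) and (iv) require $\rho<1/2$.*

*Proof.* The cases are exhaustive because $\phi_2>0$. The last assertion is Proposition A.2(2). Each upper limit is invariant under finite permutations of the observations, so it is a.s. constant by the Hewitt–Savage law.

*Upper bounds.* Let $\sigma$ be as in Proposition A.2(3), and use Lemma 2.1 with $\delta_0=\sigma/3$. By (A.4), for large $N$ and $t_N^\sigma\le\lambda\le t_N^{-\sigma}$,

$$f(\Delta_N)\ge\lambda t_N^\alpha\quad\Longrightarrow\quad\operatorname{dist}(H_N,K_{\tau\lambda})\le t_N^\sigma\le N^{-\delta_0}. \tag{2.9}$$

Suppose that $\phi_2<\infty$. For $\lambda>\phi_2$ the set $K_\lambda$ has codimension at least three. So (2.9) and Lemma 2.1(2) give

$$f(\Delta_N)\le(\phi_2+o(1))\,t_N^\alpha. \tag{2.10}$$

(i). Take $M=K_\lambda$ with $\lambda>\phi_1$. For large $N\notin\mathcal N$, (2.9) gives $f(\Delta_N)\le\tau^{-1}\lambda t_N^\alpha$, and we apply Lemma 2.1(1). Along $\mathcal N$, (2.10) and Lemma 2.1(4) give $T_N=O((\log_3N)^\rho)$. Let $\lambda\downarrow\phi_1$ and $\tau\uparrow1$.

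(ii). The set $M=\{\phi>0\}=\bigcup_iK_{1/i}$ has codimension at least two. For large $N\notin\mathcal N$, (2.9) gives $f(\Delta_N)\le t_N^{\alpha+\sigma}$, so $T_N\to0$ along these $N$. Along $\mathcal N$, use (2.10) and Lemma 2.1(4).

(iii). Take $E=K_\infty$ and $\zeta=2$. By (2.9), (A.5) and Lemma 2.1(2), $f(\Delta_N)\le(\log N)^{3/\sigma}t_N^\alpha$ for large $N$. Hence $\kappa<\infty$.

(iv). Take $M=K_\lambda$ with $\lambda>\phi_1$, $E=K_\infty$ and $\zeta=2$. Off $\mathcal N$ we have $f(\Delta_N)=O(t_N^\alpha)$. Along $\mathcal N$, (2.9), (A.5) and Lemma 2.1(3) give $f(\Delta_N)\le(\log_2N)^{3/\sigma}t_N^\alpha$ for large $N$. Hence $\kappa<\infty$.

*Lower bounds.* We apply Lemma 2.3. In cases (ii) and (iv) its error term is negligible because $\rho<1/2$.

(i). Take $k=1$, $\lambda_j=\lambda\in(0,\phi_1)$ and $r_j^2=2\tau^2\log j$. The terms of (2.6) are of order $j^{-\tau}$, so the stronger conclusion of the lemma holds. Since $\log j\sim\log_2N$, the upper limit is at least $\tau^{2+\alpha}\lambda$. Let $\tau\uparrow1$ and $\lambda\uparrow\phi_1$.

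(ii). Take $k=2$, $\lambda_j=\lambda\in(0,\phi_2)$ and $r_j^2=2\tau\log_2j$. The terms of (2.6) are of order $1/(j\log j)$, and we conclude in the same way.

For the other two cases, suppose that $\phi_k=\infty$. The supremum of the radii of $(m-k)$-balls contained in some $\pi\widehat K_\lambda$ is then a positive semialgebraic function of $\lambda$. By (F1), there is $q>0$ such that

$$v_k(\lambda)\gtrsim\lambda^{-q}\qquad\text{for large }\lambda. \tag{2.11}$$

In case (iii) take $k=1$, $r_j=1$ and $\lambda_j=j^{1/q}$. In case (iv) take $k=2$, $r_j=1$ and $\lambda_j=(\log j)^{1/q}$. In both cases (2.6) holds, and (2.7) gives $\kappa\ge1/q$. □

The map $\bar x$ is called *calm* at $\Sigma_0$ if $f(\Delta)=O(|\Delta|)$ as $\Delta\to0$.

**Corollary 2.1.** *Assume (A0) and (A1). If $\bar x$ is calm at $\Sigma_0$, then case (i) holds with $\rho=1/2$. Otherwise there is $\delta>0$ such that*

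$$\limsup_{N\to\infty}\frac{\sqrt N\,|\hat x_N-x^*|}{(\log N)^\delta}=\infty\quad a.s.$$

*Proof.* Calmness gives $\alpha=1$ and a bounded $\phi$, and then $\phi_1>0$ by Proposition A.2(2). If $\bar x$ is not calm, the same proposition shows that either $\rho<1/2$ or case (iii) holds. □

**Remark 2.1.** (1). The regularity conditions of [9, 14] imply (A1). Primal nondegeneracy gives Slater condition and a unique dual solution $\Lambda$. If $\mathcal A(h)\Lambda=0$, strict complementarity makes $x^*+sh$ optimal for small $s$, so $h=0$ by uniqueness. In that setting $\bar x$ is differentiable at $\Sigma_0$. Case (i) then holds with $\rho=1/2$, and $\phi_1^2$ is the largest eigenvalue of the asymptotic covariance matrix of $\hat x_N$.

(2). We do not give a general formula for $\kappa$ in cases (iii) and (iv).

## 3 Factor analysis

In MTFA, the dual feasible set is the set of correlation matrices. Slater condition is clear, and the diagonal of $\operatorname{diag}(h)\Lambda$ is $h$. So (A1) holds for every $\Sigma_0$, and Theorem 2.1 applies to every population satisfying (A0).

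All our examples have the form $\Sigma_0=I+\Upsilon$, where $\Upsilon\succcurlyeq0$ is annihilated by some correlation matrix. Then $x^*=-\mathbf 1$, so MTFA recovers the population factor model exactly (cf. [13]).

**Theorem 3.1.** *Let $Y$ be normal with covariance $I+zz^T$, where $z=(2,1,1,0)^T$. Then $\sqrt N(\hat x_N-x^*)$ converges in law, and (1.2) holds.*

*Proof.* For $H\in\Theta$ put $b=H_{14}-H_{24}-H_{34}$ and $h=H_{24}-H_{34}$. A dual solution for $\Sigma_0+tH$ is the Gram matrix of unit vectors $v_1,\dots,v_4\in\mathbb R^4$ that minimize

$$|g|^2+t\sum_{i,j}H_{ij}\,v_i\cdot v_j,\qquad g=2v_1+v_2+v_3 .$$

The diagonal of the complementarity equation gives

$$\bar x_i(\Sigma_0+tH)-x_i^*=-z_i\,g\cdot v_i+O(t). \tag{3.1}$$

Write $v_{2,3}=-u\cos\psi\pm u'\sin\psi$, with $u,u'$ orthonormal and $0\le\psi\le\pi/2$. Then

$$|g|^2=(2-2\cos\psi)^2+4\cos\psi\,|v_1-u|^2,\qquad \psi^2+|v_1-u|\lesssim|g| .$$

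After minimization over $v_4$, and up to a term depending only on $tH$, the objective equals

$$|g|^2-2t\sqrt{b^2+h^2\psi^2}+O(t|g|).$$

Comparison with $\psi=0$, $v_1=u$ shows that $|g|^2\lesssim t|g|^{1/2}$ at the optimum. So $|g|=O(t^{2/3})$, uniformly in $H$. If $b$ stays away from zero, the same comparison gives $|g|^2\lesssim t|g|$. By (3.1), $e\ge1$ on $\{b\neq0\}$, and Proposition A.2(4) gives the convergence in law.

Now put $\psi^2=t^{2/3}w$. In the range $|g|=O(t^{2/3})$, the objective divided by $t^{4/3}$ is

$$w^2-2\sqrt{t^{-2/3}b^2+h^2w}+4t^{-4/3}|v_1-u|^2+o(1).$$

The first two terms form a strongly convex function of $w\ge0$. Its minimizer satisfies $w^*\le(|h|/2)^{2/3}$, with equality if $b=0$. At the optimum, therefore, $w=w^*+o(1)$ and $v_1-u=o(t^{2/3})$. By (3.1), uniformly in $H$,

$$\bar x(\Sigma_0+tH)-x^*=t^{2/3}w^*(-2,1,1,0)^T+o(t^{2/3}).$$

Hence $\alpha=2/3$ and $\phi=\sqrt6\,(|h|/2)^{2/3}1_{\{b=0\}}$.

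Let $Y^{(i)}$ denote the coordinates of $Y$. The variables $b(\xi)=(Y^{(1)}-Y^{(2)}-Y^{(3)})Y^{(4)}$ and $h(\xi)=(Y^{(2)}-Y^{(3)})Y^{(4)}$ are uncorrelated, and the second has variance $2$. So the maximum of $|h|$ on $\Theta\cap\{b=0\}$ is $\sqrt2$. This gives $\phi_1=\phi_2=2^{-1/3}\sqrt6$, and Theorem 2.1(i) yields (1.2). □

To obtain the other laws, we build a prescribed matrix inequality into the dual solution set. For an affine matrix function $\mathcal L(y)=L_0+\sum_{i=1}^dy_iL_i$, put

$$F_\eta=\{y:\mathcal L(y)\succcurlyeq-\eta I\},\qquad G(\eta,\theta)=\max_{y\in F_\eta}\theta\cdot y-\max_{y\in F_0}\theta\cdot y .$$

**Lemma 3.1.** *Suppose that $L_0\succcurlyeq0$ and that $F_1$ is bounded. There are an MTFA problem with $\Sigma_0=I+\Upsilon$, $\Upsilon\succcurlyeq0$, $x^*=-\mathbf 1$, and a surjective linear map $\Pi:\mathbb S^p\to\mathbb R^d$ with the following properties. Let $\gamma\in(0,1]$, $a=1/(2-\gamma)$, $Q>0$ and $H\in\Theta$.*

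*(1). If $G(\eta,\Pi H')\le Q\eta^\gamma$ for all $\eta\le1$ and all $H'$ near $H$, then $f(tH')\le C(Qt)^a+Ct$ for these $H'$ and small $t$.*

*(2). If $G(\eta,\Pi H)\ge Q\eta^\gamma$ for all small $\eta$, then $\limsup_{t\downarrow0}t^{-a}f(tH)\ge Q^a/C-C1_{\{a=1\}}$.*

*The constant $C$ does not depend on $Q$ or $H$.*

*Proof.* Replace $\mathcal L(y)$ by

$$\tilde{\mathcal L}(y)=\mathcal L(y)\oplus\operatorname{diag}(K+y_i)\oplus\operatorname{diag}(K-y_i)=\tilde L_0+\sum y_i\tilde L_i .$$

For large $K$ this does not change $F_\eta$, $\eta\le1$. Let $\mathcal U$ be the cone of vectors $w=(u,v,v')$ with $v\ne0$ and

$$w^T\tilde L_iw=u^TL_iu+v_i^2-v_i'^2=0,\qquad i=1,\dots,d.$$

We claim that every quadratic form vanishing on $\mathcal U$ lies in the span of $\tilde L_1,\dots,\tilde L_d$. For any $u$ and all sufficiently large $v_i$, the equations have a solution $v'$ with nonzero entries. Also, $\mathcal U$ is invariant under changing the sign of any single $v_i$ or $v_i'$. So the form has no mixed terms involving $v$ or $v'$, and equals $P(u)+\sum(a_iv_i^2+a_i'v_i'^2)$. Substituting $v_i'^2=v_i^2+u^TL_iu$ gives $a_i'=-a_i$ and $P(u)=\sum a_iu^TL_iu$. This proves the claim.

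Since $w^T\tilde L_0w>0$ on $\mathcal U$, we can therefore choose $w_1,\dots,w_p\in\mathcal U$ such that

$$\{W:\ w_i^TWw_i=1\text{ for all }i\}=\{\tilde{\mathcal L}(y):y\in\mathbb R^d\}. \tag{3.2}$$

The matrix $V$ with rows $w_i^T$ has full column rank, because every nonzero combination of $\tilde L_1,\dots,\tilde L_d$ is indefinite. Let $\Upsilon$ be the orthogonal projection onto $\ker V^T$, and put $\Lambda(y)=V\tilde{\mathcal L}(y)V^T$. By (3.2), the correlation matrices annihilated by $\Upsilon$ are the $\Lambda(y)$ with $y\in F_0$. So $x^*=-\mathbf 1$ and $\mathrm{Sol}(D)=\Lambda(F_0)$. The map $\Pi\Delta=(-V\tilde L_iV^T\bullet\Delta)_{i\le d}$ is surjective, since the matrices $V\tilde L_iV^T$ are linearly independent.

We now compare nearly optimal correlation matrices with $F_\eta$, in both directions.

Let $\Lambda$ be a correlation matrix with $\Upsilon\bullet\Lambda=\eta^2$. Then $(I-\Upsilon)\Lambda(I-\Upsilon)=VWV^T$ with $W\succcurlyeq0$, and this matrix is within $O(\eta)$ of $\Lambda$. Hence $w_i^TWw_i=1+O(\eta)$. By (3.2), $\|\Lambda-\Lambda(y)\|=O(\eta)$ for some $y$ with $\tilde{\mathcal L}(y)\succcurlyeq-C\eta I$.

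Conversely, let $y\in F_\eta$ with $\eta\le1$. The matrix $\Lambda'=V(\tilde{\mathcal L}(y)+\eta I)V^T\succcurlyeq0$ has diagonal entries $1+\eta|w_i|^2$. Rescale it to a correlation matrix $\Lambda=D\Lambda'D$, with $D=I+O(\eta)$ diagonal. Then $\|\Lambda-\Lambda(y)\|=O(\eta)$, and

$$\Upsilon\bullet\Lambda=\|\Upsilon(D-I)\Lambda'^{1/2}\|^2=O(\eta^2).$$

Insert these two facts into the formula (A.3) for the remainder $R(\Delta)$. Note that $\Upsilon\bullet\Lambda=O(|\Delta|)$ at the maximum there, and absorb the terms $O(\eta|\Delta|)$ by Young's inequality. For small $\Delta$ we get

$$\max_{0\le\eta\le1}\{G(\eta,\Pi\Delta)-C\eta^2\}-C|\Delta|^2\le R(\Delta)\le\max_{0\le\eta\le1}\{G(\eta,\Pi\Delta)-\eta^2/C\}+C|\Delta|^2 .$$

For either coefficient of $\eta^2$, the maximum of $tQ\eta^\gamma-C^{\pm1}\eta^2$ over $\eta\ge0$ is a constant times $(Qt)^{2a}$. So (1) follows from the first inequality in (A.2).

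Under the hypothesis of (2), $R(tH)\ge(Qt)^{2a}/C-Ct^2$ for small $t$. If $f(tH)\le\lambda t^a$ for all small $t$, the second inequality in (A.2) gives $R(tH)\le C\lambda^2t^{2a}+Ct^2$, because $2a>1$. Comparing the two bounds proves (2). □

**Theorem 3.2.** *For each item below there is a factor model $\Sigma_0=I+\Upsilon$ with $x^*=-\mathbf 1$ such that, for every $Y$ with covariance $\Sigma_0$ satisfying (A0), $\sqrt N(\hat x_N-x^*)$ converges in law and the stated case of Theorem 2.1 holds.*

*(1). Case (i), with $\rho=1/(4-2^{1-q})$ for any given integer $q\ge1$.*

*(2). Case (ii), with $\rho=1/(4-2^{1-q})$ for any given integer $q\ge1$.*

*(3). Case (iii), with $\rho=1/2$.*

*(4). Case (iv), with $\rho=1/3$ and $\kappa=2/9$.*

*Proof.* Let $E_k=\{s\in\mathbb R^{k+1}:\sum s_i=0\}$. We use chains of $2\times2$ blocks as in Sturm's example [17], with the barycentric coordinates of a simplex on the diagonal. For $s\in E_k$, $y\in\mathbb R^q$ and $y_0=0$, let

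$$\mathcal L(s,y)=\bigoplus_{l=1}^q\bigoplus_{i=0}^k\begin{pmatrix}1+s_i&y_l\\y_l&y_{l-1}\end{pmatrix}. \tag{3.3}$$

Then $F_1$ is bounded, and $F_0$ is a $k$-simplex on which $y=0$. Write $\Pi H=(b,h)\in E_k\times\mathbb R^q$, and put $\beta=(k+1)\max_ib_i\asymp|b|$.

Let $\mu=1+\eta+\min_is_i$. Given $\mu\in[0,1+\eta]$, the maximum of $b\cdot s$ is $\beta(1+\eta-\mu)$. Therefore

$$G(\eta,\Pi H)=\max\big\{\beta(\eta-\mu)+h\cdot y:\ 0\le\mu\le1+\eta,\ y_{l-1}\ge-\eta,\ y_l^2\le\mu(y_{l-1}+\eta)\text{ for }1\le l\le q\big\}.$$

Put $\gamma=2^{-q}$. We record three estimates.

- The constraints give $|y_l|\lesssim\eta^{2^{-l}}$. So $G\lesssim\eta^\gamma$, uniformly in $H$.
- For each $\epsilon>0$, induction on $l$ and the arithmetic–geometric mean inequality give $|y_l|\le\epsilon\mu+C_\epsilon\eta$. So $G\lesssim\eta$, locally uniformly on $\{b\ne0\}$.
- If $b=0$ and $h_q\ne0$, take $\mu=1$, $y_l=\eta^{2^{-l}}$ for $l<q$, and $y_q=\pm\eta^\gamma$. This gives $G\ge|h_q|\eta^\gamma/2$ for small $\eta$.

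By Lemma 3.1, $e\ge1$ off the set $\{b=0\}$, which has codimension $k$. Proposition A.2(4) gives the convergence in law.

If $k\le2$, these estimates also show that $\alpha=1/(2-\gamma)$ and that $\phi$ is bounded, zero off $\{b=0\}$, and positive on $\{b=0,\ h_q\ne0\}$. Thus $k=1$ proves (1) and $k=2$ proves (2).

For (3), take $k=3$ and $q=1$, so that $\alpha=1$. When $b\ne0$, the choice $\mu=\eta h^2/(4\beta^2)$ gives $G\ge\eta h^2/(4\beta)$ for small $\eta$. Hence $\phi\ge h^2/(C|b|)-C$ on $\{b\ne0\}$, and $\phi_1=\infty$.

For (4), take $q=2$ in (3.3), but use $s\in E_2$ in the blocks with $l=1$ and a separate variable $s'\in E_3$ in those with $l=2$. Write $\Pi H=(b,b',h)$, and define $\beta',\mu'$ as before. Now $G$ is the maximum of

$$\beta(\eta-\mu)+\beta'(\eta-\mu')+h_1y_1+h_2y_2$$

subject to $0\le\mu,\mu'\le1+\eta$, $y_1\ge-\eta$, $y_1^2\le\mu\eta$ and $y_2^2\le\mu'(y_1+\eta)$. When $b'\ne0$,

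$$h_2y_2-\beta'\mu'\le h_2^2(y_1+\eta)/(4\beta').$$

So $G\lesssim\sqrt\eta/|b'|$ on $\{b'\ne0\}$, and $G\lesssim\eta$ locally uniformly on $\{b\ne0,\ b'\ne0\}$. The second bound gives the convergence in law. If $b=0$, $b'\ne0$ and $h_1\ge0$, take $\mu=1$, $y_1=\sqrt\eta$ and $\mu'=\sqrt\eta\,h_2^2/(4\beta'^2)$. This gives $G\ge\sqrt\eta\,h_2^2/(4\beta')$ for small $\eta$.

The sets $\{b=0\}$ and $\{b'=0\}$ have codimensions two and three. By Lemma 3.1, $\alpha=2/3$, and $\phi$ vanishes off their union $M$. Moreover,

$$\phi\lesssim|b'|^{-2/3}\ \text{ on }\{b'\ne0\},\qquad \phi\gtrsim(h_2^2/|b'|)^{2/3}\ \text{ on }\{b=0,\ b'\ne0,\ h_1\ge0\}.$$

Thus $\phi_1=0$ and $\phi_2=\infty$. The lower bound on $\phi$ gives $v_2(\lambda)\gtrsim\lambda^{-9/2}$, so $\kappa\ge2/9$ by the argument following (2.11).

The upper bound on $\phi$ gives $K_\lambda\subset\{b'=0\}\cup E^{C\lambda^{-3/2}}$, where $E=\Theta\cap\{b=0,\ b'=0\}$ has codimension five. Apply Lemma 2.1(2) to $\{b'=0\}$, and Lemma 2.1(3) to $E$ with $\zeta=1/3+\epsilon$. By (2.9), $f(\Delta_N)\le(\log_2N)^{2/9+\epsilon}t_N^\alpha$ for large $N\in\mathcal N$. Along $\mathcal N$ we have $Nt_N^2=O(\log_3N)$, and off $\mathcal N$ we have $T_N\to0$, as in case (ii). Hence $\kappa\le2/9$. □

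**Remark 3.1.** (1). Letting $q\to\infty$ shows that the bound $\rho>1/4$ in Theorem 2.1 cannot be improved, even for estimators that converge in law at the rate $N^{-1/2}$.

(2). The enlargement of $\mathcal L$ in Lemma 3.1 is needed only to find spanning vectors satisfying (3.2). For a small explicit example, let $u$ range over $\{\pm1\}^4$ with $u_1=1$, and take these twelve vectors in $\mathbb R^5$:

- $(u,0)/2$ for the seven $u\ne(1,1,1,1)$;
- $(u,1)/2$ for the three $u$ with $\sum u_i=0$;
- $(1,1,-1,-1,-1)/2$ and $(1,0,0,0,0)$.

The first seven equations in (3.2) make the upper $4\times4$ block of $W$ diagonal with trace $4$. The remaining ones then give

$$W=\begin{pmatrix}\operatorname{diag}(1,1+s_0,1+s_1,1+s_2)&y\mathbf 1\\y\mathbf 1^T&0\end{pmatrix},\qquad s\in E_2,\ y\in\mathbb R .$$

The inequality $W\succcurlyeq-\eta I$ implies $\mu\ge0$ and $y^2\le\mu\eta$. It is implied by $\mu\ge0$ and $4y^2\le\mu\eta$. So the estimates for $k=2$, $q=1$ hold up to constants. The resulting model has twelve variables and seven factors, and it satisfies (1.3).

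## A Perturbation properties of the optimal solution

We assume (A1) throughout. By convex duality (see [4, 14]), $\vartheta$ is convex and Lipschitz near $\Sigma_0$. The dual solution sets are nonempty, locally bounded and upper semicontinuous there, and

$$R(\Delta):=\vartheta(\Sigma_0+\Delta)-\vartheta^*-\vartheta'(\Sigma_0,\Delta)=o(|\Delta|),\qquad \vartheta'(\Sigma_0,\Delta)=\max_{\Lambda\in\mathrm{Sol}(D)}(-\Lambda\bullet\Delta).$$

We write $\Upsilon=\Sigma_0+\mathcal A(x^*)$.

### A.1 Hölder continuity of the optimal solution

**Proposition A.1.** *Near $\Sigma_0$ the optimal solution exists, is unique, and is a semialgebraic function of $\Sigma$. Moreover,*

$$|\bar x(\Sigma)-\bar x(\Sigma')|\lesssim|\Sigma-\Sigma'|^{1/2}, \tag{A.1}$$

*and for small $\Delta$,*

$$f(\Delta)^2\lesssim R(\Delta)+|\Delta|^2,\qquad R(\Delta)\lesssim\sum_{i\ge0}2^if(2^{-i}\Delta)^2+|\Delta|^2. \tag{A.2}$$

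*Proof.* Suppose that $\mathcal A(h)\succcurlyeq0$ and $c^Th\le0$. For $\Lambda\in\mathrm{Sol}(D)$ we have $\Lambda\bullet\mathcal A(h)=c^Th\le0$. So $\mathcal A(h)\Lambda=0$, and $h=0$. Hence the sublevel sets of the problem for $\Sigma_0+I$ are bounded. They contain those for all nearby $\Sigma$, so solutions exist and are locally bounded.

By (A1) and compactness, $\|\mathcal A(h)\Lambda'^{1/2}\|\gtrsim|h|$ for all dual solutions $\Lambda'$ of problems near $\Sigma_0$. Let $x$ solve the problem for $\Sigma$, and put $Z=\Sigma+\mathcal A(x)$. Let $(x',\Lambda')$ be a primal–dual solution for $\Sigma'$. Complementarity gives

$$Z\Lambda'^{1/2}=\big(\Sigma-\Sigma'+\mathcal A(x-x')\big)\Lambda'^{1/2}.$$

Since $\|Z\Lambda'^{1/2}\|^2=Z^2\bullet\Lambda'\lesssim Z\bullet\Lambda'$, we obtain

$$|x-x'|^2\lesssim Z\bullet\Lambda'+|\Sigma-\Sigma'|^2,\qquad Z\bullet\Lambda'=\vartheta(\Sigma)-\vartheta(\Sigma')+\Lambda'\bullet(\Sigma-\Sigma').$$

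This proves uniqueness and (A.1). Semialgebraicity follows from the Tarski–Seidenberg theorem. Taking $\Sigma'=\Sigma_0$ and a $\Lambda'$ that attains $\vartheta'(\Sigma_0,\Delta)$ gives the first inequality in (A.2).

For the second, note that with $\Lambda$ ranging over the dual feasible set,

$$R(\Delta)=\max_\Lambda\{-\Lambda\bullet\Upsilon-\Lambda\bullet\Delta\}-\vartheta'(\Sigma_0,\Delta). \tag{A.3}$$

Let $\Lambda'$ attain this maximum. Using it as a competitor for $\Delta/2$ gives $R(\Delta)-2R(\Delta/2)\le\Upsilon\bullet\Lambda'$. Also $\Upsilon\preccurlyeq C\Upsilon^2$, so the complementarity identity with $Z=\Upsilon$ gives

$$\Upsilon\bullet\Lambda'\lesssim\|\Upsilon\Lambda'^{1/2}\|^2\lesssim f(\Delta)^2+|\Delta|^2.$$

Iterate, and use $2^iR(2^{-i}\Delta)\to0$. □

### A.2 The directional exponents

We use the following standard facts. See [6] for (F1) and (F2), [19] for (F3), and [11] for (F4).

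**(F1).** Let $g(y,t)\ge0$ be semialgebraic. For each $y$, either $g(y,t)=0$ for small $t>0$, or $g(y,t)$ is asymptotic to a positive multiple of $t^a$ as $t\downarrow0$. The exponent $a$ lies in a finite set of rationals independent of $y$.

**(F2).** The dimension of a semialgebraic set equals its Hausdorff dimension, and its frontier has smaller dimension.

**(F3).** Consider a semialgebraic family of subsets of a fixed ball, each of dimension at most $d$. For $\delta\le1$, each member is covered by $C\delta^{-d}$ balls of radius $\delta$, and has $\mathcal H^d$-measure at most $C\delta^d$ in any such ball. The constant depends only on the family.

**(F4).** A compact semialgebraic set of dimension at most $d$ is the union of a closed semialgebraic set $M'$ of dimension less than $d$ and finitely many graphs with frontiers in $M'$. These are graphs of $C^1$ maps with bounded derivative over open subsets of $d$-dimensional subspaces.

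Put $K_\lambda(t)=\{H\in\Theta:f(tH)\ge\lambda t^\alpha\}$.

**Proposition A.2.** *(1). The number $\alpha$ is well defined, rational, and lies in $(1/2,1]$. The function $\phi$ is upper semicontinuous and semialgebraic, $\operatorname{codim}K_\infty\ge3$, and $\phi_2>0$.*

*(2). If $\alpha=1$, then $\phi_1>0$. If $\alpha=1$ and $\phi_1<\infty$, then $\bar x$ is calm at $\Sigma_0$, and so $\phi_2<\infty$.*

*(3). There is $\sigma>0$ such that for each $\tau\in(1/2,1)$, all small $t$, and $t^\sigma\le\lambda\le t^{-\sigma}$,*

$$K_\lambda\subset K_{\tau\lambda}(t)^{\,t^\sigma},\qquad K_\lambda(t)\subset K_{\tau\lambda}^{\,t^\sigma}. \tag{A.4}$$

*Moreover, for large $\lambda$,*

$$K_\lambda\subset K_\infty^{\,\lambda^{-\sigma}}. \tag{A.5}$$

*(4). If (A0) holds and $e\ge1$ almost everywhere on $\Theta$, then $\sqrt N(\hat x_N-x^*)$ converges in law to a limit that is not identically zero.*

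*Proof.* (1). Apply (F1) to $\sup\{f(tH'):H'\in\Theta,\ |H'-H|\le\delta\}$, with parameter $(H,\delta)$. Its exponent is monotone in $\delta$ and has finitely many values, so it equals $e(H)$ for small $\delta$. Thus $e$ takes finitely many values in $\mathbb Q\cup\{\infty\}$, its level sets are semialgebraic, and the supremum defining a finite $e(H)$ is attained. By (A.2), $f(\Delta)=o(|\Delta|^{1/2})$, so $e>1/2$.

The matrix $\Upsilon$ is singular, since otherwise $\mathrm{Sol}(D)=\{0\}$, contrary to (A1). For a unit vector $u\in\ker\Upsilon$, feasibility gives

$$-u^T\Delta u\le Cf(\Delta). \tag{A.6}$$

So $e\le1$ on a nonempty open set, and $\alpha\le1$.

The regularity of $\phi$ is clear from its definition. We have $K_\infty=\{e<\alpha\}$, which has codimension at least three by the minimality of $\alpha$.

If $\phi$ vanishes on a closed ball about $H$, then by compactness $f(tH')=o(t^\alpha)$ uniformly on that ball. By (F1), $e(H)>\alpha$. Hence $\{e\le\alpha\}$ lies in the closure of $\{\phi>0\}=\bigcup_iK_{1/i}$. By (F2), some $K_{1/i}$ has codimension at most two, so $\phi_2>0$.

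(2). The first assertion follows from (A.6). If $\phi_1<\lambda<\infty$, then $\phi<\lambda$ on a dense subset of $\Theta$. For $H$ in this subset, a cluster point $h$ of $t^{-1}(\bar x(\Sigma_0+tH)-x^*)$ satisfies

$$|h|\le\lambda,\qquad c^Th=\vartheta'(\Sigma_0,H),\qquad u^T(H+\mathcal A(h))u\ge0\quad\text{for all }u\in\ker\Upsilon .$$

These conditions are closed, so such an $h$ exists for every $H\in\Theta$. Splitting vectors along the range and kernel of $\Upsilon$ gives

$$\Upsilon+t(H+\mathcal A(h))\succcurlyeq-Ct^2I$$

for small $t$, uniformly in $H$. Thus $x^*+th$ is feasible for $\Sigma_0+tH+Ct^2I$. Since $\vartheta$ is Lipschitz, $R(tH)\lesssim t^2$. Calmness follows from (A.2).

(3). Let $\chi(s)=s/(1+s)$, with $\chi(\infty)=1$, and put

$$\mathcal G_t=\{(H,s)\in\Theta\times[0,1]:\ s\le\chi(t^{-\alpha}f(tH))\},\qquad \mathcal G_0=\{(H,s)\in\Theta\times[0,1]:\ s\le\chi(\phi(H))\}.$$

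By the definition of $\phi$, $\mathcal G_0$ is the set of cluster points of $\mathcal G_t$ as $t\downarrow0$. For each point $w$, the bounded semialgebraic function $t\mapsto\operatorname{dist}(w,\mathcal G_t)$ has a limit, which must be $\operatorname{dist}(w,\mathcal G_0)$. The convergence is uniform in $w$, because distance functions are $1$-Lipschitz.

So the Hausdorff distance between $\mathcal G_t$ and $\mathcal G_0$ tends to zero. By (F1), it is at most $t^{2\sigma}$ for some $\sigma>0$ and all small $t$. In the stated range of $\lambda$,

$$\chi(\lambda)-\chi(\tau\lambda)\ge(1-\tau)t^\sigma/4\ge t^{2\sigma},$$

and (A.4) follows.

The compact sets $K_\lambda$ decrease to $K_\infty$. If $K_\infty$ is empty, then so is $K_\lambda$ for large $\lambda$. Otherwise the largest distance from a point of $K_\lambda$ to $K_\infty$ is a semialgebraic function of $\lambda$ tending to zero. After decreasing $\sigma$, (F1) gives (A.5).

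(4). Consider $g(t,H)=t^{-1}(\bar x(\Sigma_0+tH)-x^*)$ for $H\in\mathbb R^m$ and small $t>0$. Its graph has dimension $m+1$, so the frontier of the graph has dimension at most $m$. For almost every $H$, therefore, $g$ has only finitely many cluster values at $(0,H)$.

For almost every $H$, the function $g$ is also bounded and continuous on $(0,\epsilon)\times\{H':|H'-H|<\epsilon\}$ for small $\epsilon$. Its cluster set at $(0,H)$ is then nonempty and connected, and so it is a single point $g_0(H)$.

Now $\sqrt N\Delta_N$ converges in law to a standard normal vector $Z$. The extended continuous mapping theorem ([18], Theorem 1.11.1) shows that

$$\sqrt N(\hat x_N-x^*)=g(N^{-1/2},\sqrt N\Delta_N)$$

converges in law to $g_0(Z)$. By (A.6), this limit is nonzero with positive probability. □
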